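# The Cost of the Last Disjunction in Four-Valued Deductive Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the four-valued deductive databases of Laurent and Spyratos, splitting a rule with a disjunctive body into two rules may change the semantics. We study whether any other rewriting into conjunctive rules can succeed. Rewritings may use auxiliary predicates, recursion and negative heads. They need only preserve the value of one goal, on databases that store input facts only. Every conjunctive program is *prudent*: a true or false answer survives the deletion of all inconsistent facts.

We prove the following. (i) A ground or nonrecursive program has a conjunctive equivalent exactly when it is prudent. (ii) There are prudent ground programs of size $O(n)$ whose ground conjunctive equivalents all have $2^{\Omega(n)}$ rules, which is optimal up to the constant in the exponent. (iii) Some prudent recursive program has no conjunctive equivalent. (iv) The existence of a conjunctive equivalent is $\Sigma^0_2$-complete, even for prudent programs. The programs behind (ii)–(iv) are conjunctive except for one occurrence of $\vee$.

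## 1 Introduction

Laurent and Spyratos [1] define deductive databases over Belnap's logic [3], in which a fact is true ($\mathtt t$), false ($\mathtt f$), unknown ($\mathtt n$) or inconsistent ($\mathtt b$). They extend the conjunctive rules of [2] by admitting $\vee$, $\oplus$ and $\otimes$ in rule bodies. They also observe that, unlike in Datalog, the rule $h\leftarrow\phi_1\vee\phi_2$ cannot in general be replaced by $h\leftarrow\phi_1$ and $h\leftarrow\phi_2$ [1, Example 2].

That observation rules out one translation into conjunctive rules. This paper considers all of them. An example shows the two obstacles involved.

**Running Example.** We borrow the rice warehouse of [1]. Sensors report whether a bag is $Humid$, $Warm$ or $Torn$, and $Q$ means that the bag is rejected. A rule whose body is $\mathtt t$ or $\mathtt b$ passes this value to its head.

Consider first $Q\leftarrow Humid\vee Warm$. If $Humid$ is inconsistent and $Warm$ is unknown, then $Q$ is true, because $\mathtt b\vee\mathtt n=\mathtt t$. Conjunctive rules cannot do this, since whatever they derive from an inconsistent fact is inconsistent. We call a program *prudent* if its true and false answers never rest on inconsistent facts.

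The second obstacle is that conjunctive rules may spread inconsistency too far. Consider the rules

$$
\begin{array}{lll}
Mould\leftarrow Humid, & Pests\leftarrow Humid, & Yes\leftarrow Mould\wedge Pests,\\
Mould\leftarrow Warm, & Pests\leftarrow Torn. &
\end{array}
$$

The minimal reasons for $Yes$ are $\{Humid\}$ and $\{Warm,Torn\}$. Suppose that $Humid$ is true, $Warm$ is inconsistent and $Torn$ is unknown. Then $Yes$ is inconsistent, although $Warm$ is part of no available minimal reason. With one disjunction, the designer can choose which inconsistencies matter:

$$
\begin{array}{ll}
Alarm\leftarrow Humid\wedge\neg Humid, & \neg Q\leftarrow Alarm,\\
Alarm\leftarrow Warm\wedge Torn\wedge\neg Warm,\qquad & Q\leftarrow Yes\vee Alarm,\\
Alarm\leftarrow Warm\wedge Torn\wedge\neg Torn. &
\end{array}
$$

Now $Q$ is true in the situation above. The whole program is prudent, and it is equivalent to the two rules $Q\leftarrow Humid$ and $Q\leftarrow Warm\wedge Torn$. However, this rewriting lists the minimal reasons one by one. In general there are exponentially or infinitely many of them, and the question is whether auxiliary predicates and recursion can replace the list. $\Box$

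We show that in general they cannot. Our contributions are the following.

1. Among ground programs and among nonrecursive programs, prudence characterizes those with a conjunctive equivalent (Theorem 1).
2. Turning a prudent ground program of size $O(n)$ into a ground conjunctive one takes $2^{\Theta(n)}$ rules in the worst case (Theorem 3).
3. With variables and recursion the characterization fails: a fixed prudent program has no conjunctive equivalent (Theorem 4).
4. Having a conjunctive equivalent is $\Sigma^0_2$-complete (Theorem 5). Hence no decidable test, required to hold on all databases, can repair the characterization.

The programs in items 2–4 have a single occurrence of $\vee$ and are otherwise conjunctive. Every program can be brought to that form (Proposition 1), so the whole difficulty lies in removing the last disjunction. All three items follow from one lower bound on proof trees (Theorem 2).

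Section 2 recalls the semantics and Section 3 gives the positive results. Section 4 contains the construction and the lower bounds, and Section 5 treats the decision problem. Section 6 discusses related work and Section 7 concludes.

## 2 Background: Four-Valued Rules

### 2.1 Truth Values and Validity

A formula is *valid* if its value is $\mathtt t$ or $\mathtt b$. We identify a valuation with its set $S$ of valid ground literals. Thus a fact $\varphi$ has value $\mathtt t$, $\mathtt f$, $\mathtt b$ or $\mathtt n$ according as $S$ contains only $\varphi$, only $\neg\varphi$, both or neither. The knowledge ordering $\preceq_k$ becomes inclusion.

We write $\bar\lambda$ for the complement of a literal $\lambda$, and
$$S^\circ=\{\lambda\in S\mid\bar\lambda\notin S\}$$
for the result of deleting the inconsistent facts from $S$.

The truth tables can be summarized as follows. The formulas $\phi\wedge\psi$ and $\phi\otimes\psi$ are valid when both arguments are valid. The formulas $\phi\vee\psi$ and $\phi\oplus\psi$ are valid when at least one is. Negation is an involution that exchanges $\wedge$ with $\vee$ and commutes with $\oplus$ and $\otimes$.

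### 2.2 Programs and Their Semantics

A *rule* has the form $h\leftarrow B$, where $h$ is a literal and $B$ is built from atoms with $\neg,\wedge,\vee,\oplus,\otimes$. The condition "$B$ is valid" expands into a disjunction of conjunctions of conditions "$\lambda$ is valid". The rule is *safe* if each of these conjunctions contains all variables of $h$ [1, Proposition 3].

A *program* $R$ is a finite set of safe rules over a countably infinite universe of constants. Some predicates are declared to be *input* predicates and occur in no head. The *goal* is a nullary non-input predicate $Q$. An *extension* $E$ is a finite set of ground input literals, possibly containing complementary pairs.

In our notation, the semantics of [1, Definition 4] is the least set $\Sigma_R(E)\supseteq E$ such that, for every ground instance $h\leftarrow B$ of a rule:

- if $B$ is valid in the set, then the set contains $h$;
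- if $B$ and $\neg B$ are both valid in the set, then it also contains $\bar h$.

The priority that [1] gives to stored facts plays no role here, because stored facts occur in no head.

**Definition 1.** The *answer* $R(E)$ is the value of $Q$ in $\Sigma_R(E)$. Two programs with the same input predicates are *equivalent* if they give the same answer on every extension. A *support* of $\lambda\in\{Q,\neg Q\}$ is an extension $E$ with $\lambda\in\Sigma_R(E)$.

Expanding the two closure conditions gives a finite set $\widehat R$ of clauses $\lambda\leftarrow\lambda_1,\dots,\lambda_k$ with $k\ge1$. If each $\neg P$ is regarded as a separate predicate, then $\widehat R$ is an ordinary safe Datalog program, and its least model over $E$ is $\Sigma_R(E)$. The standard properties of Datalog therefore give the following.

**Lemma 1.** *Let $R$ be a program.*

1. *$\Sigma_R(E)$ is computable from $R$ and $E$, and mentions only their constants. Moreover, $R(\emptyset)=\mathtt n$.*
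2. *Let $\pi$ map constants to constants and fix those of $R$. If $\pi(E)\subseteq E'$, then $\pi(\Sigma_R(E))\subseteq\Sigma_R(E')$. In particular, $\Sigma_R$ is monotonic.*
3. *If $R$ is ground or nonrecursive, then $Q$ and $\neg Q$ have finitely many minimal supports, up to renaming the constants that do not occur in $R$.*

## 3 Conjunctive Rules and Prudent Programs

### 3.1 Proof Trees

A rule is *conjunctive* if its body is a conjunction $\lambda_1\wedge\dots\wedge\lambda_k$ of literals, and a program is conjunctive if all its rules are. An instance of such a rule derives its head $h$ when all $\lambda_i$ are valid. It also derives $\bar h$ when, in addition, some $\bar\lambda_i$ is valid. A conjunctive rule is *plain* if its head is positive and only input atoms are negated in its body.

A *proof tree* of a conjunctive program is a finite tree labelled by ground literals. Its leaves are labelled by input literals, called its *premises*. Every other node carries a ground rule instance, whose head labels the node and whose body literals label its children.

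**Lemma 2.** *Let $G$ be a conjunctive program and let $S=\Sigma_G(E)$.*

1. *If $\lambda$ has a proof tree with premises in $E$, then $\lambda\in S$. If one of these premises is not in $E^\circ$, then also $\bar\lambda\in S$.*
2. *If $\lambda\in S$ and $\bar\lambda\notin S$, then $\lambda$ has a proof tree with premises in $E^\circ$.*
3. *Suppose that all rules are plain, and let $\varphi$ be a non-input fact. If $\varphi\in S$, then $\varphi$ has a proof tree with premises in $E$. If $\neg\varphi\in S$, then $\varphi$ has such a tree with a premise outside $E^\circ$. In particular, $\varphi$ is never false.*

*Proof.* Item 1 is an induction on the height of the tree.

For item 2, we use induction on the stage at which $\lambda$ enters $S$. If $\lambda$ is an input literal, then $\lambda\in E^\circ$. Otherwise, $\lambda$ is derived by an instance whose body literals entered earlier. The head of this instance belongs to $S$, so it is $\lambda$ and not $\bar\lambda$. No body literal has its complement in $S$, for otherwise $\bar\lambda\in S$. The induction hypothesis thus applies to all body literals.

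Item 3 is also an induction on stages. With plain rules, $\varphi$ and $\neg\varphi$ can only be derived by an instance with head $\varphi$. Its body literals are input literals or positive facts that entered earlier, so they have proof trees. If the instance derives $\neg\varphi$, then the complement of some body literal also entered earlier. That body literal is either an input literal outside $E^\circ$ or, by induction, has a tree with a premise outside $E^\circ$. $\Box$

### 3.2 Ground and Nonrecursive Programs

**Definition 2.** A program $R$ is *prudent* if $R(E^\circ)=R(E)$ whenever $R(E)\in\{\mathtt t,\mathtt f\}$.

**Lemma 3.** *Let $R$ be prudent, let $W$ be a minimal support of $\lambda\in\{Q,\neg Q\}$, and let $\mu\in W$. Then $R(W\cup\{\bar\mu\})=\mathtt b$.*

*Proof.* The extension $W\cup\{\bar\mu\}$ supports $\lambda$. If its answer were not $\mathtt b$, then $(W\cup\{\bar\mu\})^\circ$ would support $\lambda$ by prudence. This set is contained in $W\setminus\{\mu\}$, which contradicts minimality. $\Box$

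**Theorem 1.** *Every conjunctive program is prudent. Conversely, every prudent program that is ground or nonrecursive has a conjunctive equivalent. If the program is ground and mentions $k$ input facts, the equivalent can be chosen ground, with at most $2\cdot4^k$ rules.*

*Proof.* Let $G$ be conjunctive with $G(E)=\mathtt t$. By items 2 and 1 of Lemma 2, $E^\circ$ supports $Q$. By monotonicity it does not support $\neg Q$, so $G(E^\circ)=\mathtt t$. The case of $\mathtt f$ is symmetric.

Conversely, let $R$ be prudent and either ground or nonrecursive. For each $\lambda\in\{Q,\neg Q\}$ and each minimal support $W$ of $\lambda$, form the rule $\lambda\leftarrow\bigwedge W$, replacing the constants that do not occur in $R$ by distinct variables. By Lemma 1, the bodies are nonempty and there are finitely many rules up to renaming. Call the resulting program $G$. Every support contains a minimal one, so $R(E)\preceq_kG(E)$ for all $E$.

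Now suppose that an instance of this rule has a valid body $\pi(W)\subseteq E$. Then $\lambda\in\Sigma_R(E)$ by Lemma 1. If the instance also derives $\bar\lambda$, then $\pi(W\cup\{\bar\mu\})\subseteq E$ for some $\mu\in W$, and $R(E)=\mathtt b$ by Lemmas 3 and 1. Hence $G(E)\preceq_kR(E)$.

In the ground case, each $W$ is a subset of the $2k$ literals on the input facts of $R$. This gives the bound. $\Box$

On the running example, this construction returns the two rules given in the introduction.

### 3.3 The Role of Each Connector

The next proposition shows that one disjunction always suffices. It also shows that the difficulty studied below is specific to $\wedge$: if bodies are built with $\otimes$ instead, a simple characterization holds for all programs.

**Proposition 1.** *Let $R$ be a program.*

1. *$R$ is equivalent to a program that is conjunctive except for one occurrence of $\vee$.*
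2. *$R$ is equivalent to a program whose bodies are $\otimes$-products of literals if and only if $R(E)\in\{\mathtt n,\mathtt b\}$ whenever $E^\circ=\emptyset$. Every prudent program satisfies this condition.*
3. *If the bodies of $R$ are built from literals with $\wedge$ and $\oplus$ only, then $R$ has a conjunctive equivalent.*

*Proof.* For items 1 and 2, replace the non-input literals $P(\bar t)$ and $\neg P(\bar t)$ in $\widehat R$ by new atoms $P^+(\bar t)$ and $P^-(\bar t)$. Whether the commas are read as $\wedge$ or as $\otimes$, the atom $Q^+$ is valid exactly when $Q\in\Sigma_R(E)$, and $Q^-$ is valid exactly when $\neg Q\in\Sigma_R(E)$.

1. Read the commas as $\wedge$ and add
$$U(0)\leftarrow Q^+,\quad U(1)\leftarrow Q^-,\quad V(x)\leftarrow U(x)\vee N(x),\quad Q\leftarrow V(0),\quad\neg Q\leftarrow V(1).$$
Here $U,V,N$ are new non-input predicates, and $N$ has no rules. Thus $V(x)$ is true if $U(x)$ is valid and unknown otherwise, as required.

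2. The condition is necessary because $\{\mathtt n,\mathtt b\}$ is closed under $\neg$ and $\otimes$. For sufficiency, read the commas as $\otimes$ and add $Q\leftarrow Q^+$ and $\neg Q\leftarrow Q^-$. We must check that $R(E)=\mathtt b$ whenever $Q^+$ or $Q^-$ is inconsistent. A product is inconsistent only if all its factors are. By induction, an inconsistent $Q^\pm$ is therefore derivable from $E\setminus E^\circ$. Then $R(E\setminus E^\circ)\ne\mathtt n$, so this answer is $\mathtt b$, and so is $R(E)$. Prudent programs satisfy the condition because $R(\emptyset)=\mathtt n$.

3. For such a body $B$, the formula $\neg B$ is valid exactly when some literal of $B$ has a valid complement. So $h\leftarrow B$ contributes the clauses $h\leftarrow T$ and $\bar h\leftarrow T,\bar\mu$ to $\widehat R$, where $T$ is a conjunction in the expansion of $B$ and $\mu$ is a literal of $B$. Read these clauses as conjunctive rules. The first additionally derives $\bar h$, but only when $B$ and $\neg B$ are valid. The second additionally derives $h$, but only when $B$ is valid. The semantics is therefore unchanged. $\Box$

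## 4 A Disjunction That Cannot Be Removed

Our program reads a binary word that is stored twice, in predicates $P_0,P_1$ and in predicates $M_0,M_1$. It accepts if it finds a complete word in both copies, or if the first copy violates a constraint of an error-correcting code. The second copy is therefore needed only for codewords. The program raises an alarm for an inconsistent fact of the second copy only if that fact locally looks like part of a codeword.

### 4.1 Two Standard Tools

**Expander codes.** We use the codes of Tanner [6] and of Sipser and Spielman [7]. Fix a prime $p\ge10^4$ with $p\equiv1\pmod4$, and put $r=p+1$. Lubotzky, Phillips and Sarnak [8] construct an infinite family of $r$-regular bipartite graphs whose second largest eigenvalue is at most $2\sqrt p$, hence at most $r/50$.

Let $\mathcal N$ be the set of the numbers of edges of these graphs. For $n\in\mathcal N$, let $\Gamma_n$ be the corresponding graph. It has $m=2n/r$ vertices, and we number its edges by $[n]=\{1,\dots,n\}$. In time polynomial in $n$, one can decide whether $n\in\mathcal N$ and construct $\Gamma_n$.

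The binary entropy of $1/25$ is less than $0.243$. By the Gilbert–Varshamov bound, we can therefore fix a linear code $K\subseteq\{0,1\}^r$ of codimension at most $r/4$ and minimum distance at least $r/25$.

For a vertex $v$, let $\tau_v$ be the increasing tuple of the edges at $v$. For $w\in\{0,1\}^n$, let $w|_v$ be the restriction of $w$ to $\tau_v$. Define
$$C_n=\{w\in\{0,1\}^n\mid w|_v\in K\text{ for every vertex }v\}.$$
This code is defined by at most $mr/4=n/2$ linear equations, so $|C_n|\ge2^{n/2}$. The next lemma is the usual distance argument for such codes [7, 9].

**Lemma 4.** *Let $D$ be a nonempty set of edges of $\Gamma_n$. If every vertex incident with $D$ is incident with at least $r/25$ edges of $D$, then $|D|\ge n/1250$.*

*Proof.* Let $s$ be the number of vertices incident with $D$. Split their characteristic vector into a constant part and a part orthogonal to it. The eigenvalue bound then shows that twice the number of edges among these vertices is at most $rs^2/m+rs/50$. Hence
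$$\frac{rs}{25}\le2|D|\le\frac{rs^2}{m}+\frac{rs}{50}.$$
So $s\ge m/50$, and $|D|\ge rm/2500=n/1250$. $\Box$

**Datalog on chains.** For $n\ge 1$, let
$$L_n=\{First(1),\,Last(n)\}\cup\{Next(i,i+1)\mid1\le i<n\}.$$
On databases equipped with such a chain, Datalog with negated input atoms expresses all polynomial-time queries [10, 11]. The program is constructed effectively from a Turing machine and a polynomial time bound.

We need only the case in which the chain is the whole input. Inequality and the complements of $First$, $Next$ and $Last$ can then be defined without negation, using the transitive closure of $Next$. This gives the following statement.

> If relations $X_n\subseteq[n]^k$, for a fixed $k\ge0$, are computable in time polynomial in $n$, then one can construct a Datalog program without negation or constants that computes $X_n$ on $L_n$ for all $n\ge2$.

### 4.2 The Program

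Let $A\subseteq\mathcal N$ be a set whose membership problem is decidable in time polynomial in $n$. The case $A=\mathcal N$ suffices for the lower bounds of this section. The statement above gives a negation-free Datalog program $\Pi_A$ over $First,Next,Last$, with a nullary predicate $Bad$ and $r$-ary predicates $Con_1,Con_2$, that behaves as follows on $L_n$:

- if $n\notin A$, it derives $Bad$;
- if $n\in A$, it does not derive $Bad$, and $Con_c$ consists exactly of the tuples $\tau_v$ for the vertices $v$ on side $c$ of $\Gamma_n$.

The case $n=1$ is covered by adding $Bad\leftarrow First(x)\wedge Last(x)$. We may assume that $Bad$ occurs in no body of $\Pi_A$.

**Definition 3.** The program $R_A$ has input predicates $First$, $Next$, $Last$, $P_0$, $P_1$, $M_0$, $M_1$. It consists of $\Pi_A$, read as conjunctive rules, together with the rules below. Here $a\in\{0,1\}$, $c\in\{1,2\}$, $u\in\{0,1\}^r$ and $\bar x=(x_1,\dots,x_r)$.

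$$
\begin{array}{lll}
\rho_1:& Bad\leftarrow Con_c(\bar x)\wedge\bigwedge_{l\le r}P_{u_l}(x_l) & (u\notin K)\\
\rho_2:& Walk(x)\leftarrow First(x)\wedge P_a(x)\wedge M_a(x)\\
\rho_3:& Walk(y)\leftarrow Walk(x)\wedge Next(x,y)\wedge P_a(y)\wedge M_a(y)\\
\rho_4:& Yes\leftarrow Walk(x)\wedge Last(x)\\
\rho_5:& Yes\leftarrow Bad\\
\rho_6:& Fit_{c,u_j}(x_j)\leftarrow Con_c(\bar x)\wedge\bigwedge_{l\le r}M_{u_l}(x_l) & (u\in K,\ j\in[r])\\
\rho_7:& Alarm\leftarrow Yes\wedge\neg M_a(x)\wedge Fit_{1,a}(x)\wedge Fit_{2,a}(x)\\
\rho_8:& Alarm\leftarrow Yes\wedge\neg Z(\bar y) & (Z\in\{First,Next,Last,P_0,P_1\})\\
\rho_9:& \neg Q\leftarrow Alarm\\
\rho_{10}:& Q\leftarrow Yes\vee Alarm
\end{array}
$$

In $\rho_8$, the tuple $\bar y$ consists of distinct variables. We say that a fact is *valid on $E$* if it belongs to $\Sigma_{R_A}(E)$.

All rules except $\rho_9$ and $\rho_{10}$ are plain, and $Q$ occurs in no body. By Lemma 2, the validity of the non-input facts other than $Q$ is thus computed as in ordinary Datalog, and none of them is ever false. Moreover, $Alarm$ is valid only if $Yes$ is. Since $\mathtt t\vee\mathtt n=\mathtt b\vee\mathtt n=\mathtt t$, we obtain

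$$
R_A(E)=\begin{cases}
\mathtt n&\text{if }Yes\text{ is not valid on }E,\\
\mathtt t&\text{if }Yes\text{ is valid on }E\text{ and }Alarm\text{ is not},\\
\mathtt b&\text{if }Alarm\text{ is valid on }E.
\end{cases}\tag{1}
$$

For $w\in\{0,1\}^n$, let
$$W_w=L_n\cup\{P_{w_i}(i),\,M_{w_i}(i)\mid i\in[n]\}.$$
A *certificate* is a set of one of two kinds:

- the set of premises of a proof tree of $Bad$;
- a set $\pi(W_w)$, where $n\in A$, $w\in C_n$, and $\pi$ is any map on constants.

**Lemma 5.** *$Yes$ is valid on $E$ if and only if $E$ contains a certificate. If $E$ contains a certificate that is not contained in $E^\circ$, then $Alarm$ is valid on $E$.*

*Proof.* A certificate yields $Yes$ by $\rho_5$ or by $\rho_2$–$\rho_4$. Conversely, suppose that $Yes$ is valid on $E$. If $Bad$ is valid, then $E$ contains a certificate of the first kind.

Otherwise, unfolding $\rho_2$–$\rho_4$ gives a length $n\ge1$, a word $w\in\{0,1\}^n$ and a map $\pi$ with $\pi(W_w)\subseteq E$. If $n\notin A$, then $\Pi_A$ derives $Bad$ on $W_w$. If $n\in A$ and $w\notin C_n$, then $\rho_1$ does. In either case, $Bad$ would be valid on $E$ by Lemma 1. So $\pi(W_w)$ is a certificate.

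For the second claim, let $\varphi$ be a fact of the certificate with $\neg\varphi\in E$. If its predicate is neither $M_0$ nor $M_1$, then $\rho_8$ applies. Otherwise the certificate is some $\pi(W_w)$, since $Bad$ does not depend on $M_0$ or $M_1$, and $\varphi=M_{w_i}(\pi(i))$ for some $i$. We have $w|_v\in K$ at both endpoints $v$ of edge $i$. So $Fit_{1,w_i}(i)$ and $Fit_{2,w_i}(i)$ are valid on $W_w$. Their images under $\pi$ are valid on $E$, and $\rho_7$ applies. $\Box$

**Proposition 2.** *$R_A$ is prudent.*

*Proof.* By (1), the answer is never $\mathtt f$. Suppose that $R_A(E)=\mathtt t$. By Lemma 5, $E$ contains a certificate, and this certificate lies in $E^\circ$. So $Yes$ is valid on $E^\circ$. By monotonicity $Alarm$ is not, and therefore $R_A(E^\circ)=\mathtt t$. $\Box$

### 4.3 The Lower Bound

Let $B_n$ be the set of the $4n$ facts $P_a(i)$ and $M_a(i)$, for $a\in\{0,1\}$ and $i\in[n]$. An *$n$-test* is an extension that consists of $L_n$ and of literals on facts of $B_n$, with no false fact and at most one inconsistent fact.

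The following theorem needs less than equivalence. It assumes only that, on $n$-tests, the conjunctive program never asserts more than $R_A$ does.

**Theorem 2.** *Let $n\in A$. Let $G$ be a ground conjunctive program with $N$ rules such that $G(E)\preceq_kR_A(E)$ for every $n$-test $E$. Then $G(W_w)=\mathtt t$ for at most $N^{1250}$ words $w\in C_n$.*

*Proof.* Put $d=n/1250$. Since $n\ge r$, we have $d>1$. Let $\mathcal W$ be the set of words $w\in C_n$ with $G(W_w)=\mathtt t$.

For each $w\in\mathcal W$, use Lemma 2 to fix a proof tree $T_w$ of $Q$ in $G$ with premises in $W_w$. For a node $\nu$ of $T_w$, let $pos(\nu)$ be the set of all $i$ such that $M_{w_i}(i)$ is a premise of the subtree rooted at $\nu$.

*Step 1: the root of $T_w$ satisfies $pos=[n]$.*

Suppose that $i$ is missing, and let $E=W_w\setminus\{M_{w_i}(i)\}$. This is an $n$-test, and $G(E)\ne\mathtt n$ by Lemma 2. But $Bad$ is not valid on $E$, because $n\in A$ and $w\in C_n$. Neither is $Walk(n)$, because position $i$ has no $M$-fact. So $R_A(E)=\mathtt n$, a contradiction.

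*Step 2: let $w,w'\in\mathcal W$, and let $\nu$ be a node of $T_w$ whose label also occurs in $T_{w'}$. Then the set*
$$D=\{i\in pos(\nu)\mid w_i\ne w'_i\}$$
*is empty or has at least $d$ elements.*

Choose a node of $T_{w'}$ with that label, and replace its subtree by the subtree at $\nu$. The result is a proof tree of $Q$. Its premises include the set $Y$ of premises of the subtree at $\nu$, and they lie in $W_{w'}\cup Y$.

Fix $i\in D$ and consider the $n$-test
$$E=W_{w'}\cup Y\cup\{\neg M_{w_i}(i)\}.$$
The new tree has a premise outside $E^\circ$, so $G(E)=\mathtt b$ by Lemma 2. Hence $R_A(E)=\mathtt b$, and $Alarm$ is valid on $E$. The only negative literal of $E$ is $\neg M_{w_i}(i)$. So $Alarm$ comes from $\rho_7$, and both $Fit_{1,w_i}(i)$ and $Fit_{2,w_i}(i)$ are valid on $E$.

Let $v$ be the endpoint of edge $i$ on side $c$, for either value of $c$. Then $\tau_v$ is the only tuple of $Con_c$ that contains $i$. By $\rho_6$, there is a word $u\in K$, which we index by the edges at $v$, such that $u_i=w_i$ and $M_{u_j}(j)\in E$ for all edges $j$ at $v$.

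The words $u$ and $w'|_v$ belong to $K$ and differ at $i$. They therefore differ at no fewer than $r/25$ edges $j$. For each such $j$, the fact $M_{u_j}(j)$ is not in $W_{w'}$, so it is in $Y$. This means that $j\in pos(\nu)$ and $w_j=u_j\ne w'_j$, that is, $j\in D$.

Thus every vertex incident with $D$ is incident with at least $r/25$ edges of $D$. Lemma 4 completes this step.

*Step 3: each $w\in\mathcal W$ is determined by at most 1250 rules of $T_w$.*

Different subtrees may share many premises, so we select the rules adaptively. Put $I_0=\emptyset$. As long as $|[n]\setminus I_{j-1}|\ge d$, choose a node $\nu_j$ of $T_w$ such that
$$|pos(\nu_j)\setminus I_{j-1}|\ge d\qquad\text{and}\qquad|pos(\nu)\setminus I_{j-1}|<d\ \text{ for every child }\nu\text{ of }\nu_j.$$
By Step 1, such a node is found by descending from the root. It is not a leaf, since $d>1$. Put $I_j=I_{j-1}\cup pos(\nu_j)$.

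Each round adds at least $d$ positions. So the process stops after $k$ rounds, where $1\le k\le1250$, and then $|[n]\setminus I_k|<d$. Let $key(w)$ be the set of rules carried by $\nu_1,\dots,\nu_k$.

Suppose that $key(w)=key(w')$. We show by induction on $j$ that $w$ and $w'$ agree on the set $I_j$ constructed for $w$. Assume that they agree on $I_{j-1}$. The ground rule at $\nu_j$ is used in $T_{w'}$, so the label of every child $\nu$ of $\nu_j$ occurs in $T_{w'}$. The disagreements within $pos(\nu)$ lie in $pos(\nu)\setminus I_{j-1}$, so there are fewer than $d$ of them. By Step 2 there are none. Since $pos(\nu_j)$ is the union of the sets $pos(\nu)$ over its children, the words agree on $I_j$.

It follows that $w$ and $w'$ differ in fewer than $d$ positions. Step 2, applied to the root of $T_w$, now gives $w=w'$. Hence $key$ is injective on $\mathcal W$. There are at most $N^{1250}$ nonempty sets of at most 1250 rules, and the theorem follows. $\Box$

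### 4.4 Consequences

We first show that the exponential bound in Theorem 1 cannot be improved, except for the constant in the exponent.

**Theorem 3.** *For every $n\in\mathcal N$, there is a prudent ground program $R_n$ of size $O(n)$ that mentions $4n$ input facts and is conjunctive except for one occurrence of $\vee$. The least number of rules in a ground conjunctive equivalent of $R_n$ lies between $2^{n/2500}$ and $2^{8n+1}$.*

*Proof.* Take $A=\mathcal N$. Keep those instances of $\rho_1,\dots,\rho_{10}$ over $[n]$ in which all literals on $First$, $Next$, $Last$, $Con_1$ and $Con_2$ are valid on $L_n$, and erase these literals. No body becomes empty. Since $r$ is a constant, the resulting program $R_n$ has $O(n)$ rules of bounded length. We give it the same input predicates as $R_A$.

Let $E'$ be the part of an extension $E$ that concerns the facts of $B_n$. The program $R_n$ derives $Yes$, respectively $Alarm$, on $E$ exactly when $R_A$ does on $L_n\cup E'$. Equation (1) holds for $R_n$ as well, so $R_n(E)=R_A(L_n\cup E')$. By Proposition 2, $R_n$ is prudent, and Theorem 1 gives the upper bound.

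We have $R_n(W_w)=\mathtt t$ for all $w\in C_n$. If a ground conjunctive equivalent has $N$ rules, Theorem 2 therefore gives $N^{1250}\ge|C_n|\ge2^{n/2}$. $\Box$

Next, the converse direction of Theorem 1 does not extend to all programs, even approximately.

**Theorem 4.** *If $A$ is infinite, then the prudent program $R_A$ has no conjunctive equivalent. More precisely, let $G$ be any conjunctive program with $G(E)\preceq_kR_A(E)$ for all $E$. For $n\in A$, the program $R_A$ answers $\mathtt t$ on all the extensions $W_w$ with $w\in C_n$, of which there are at least $2^{n/2}$, whereas $G$ does so on only $n^{O(1)}$ of them.*

*Proof.* Let $k$ bound the number of variables in a rule of $G$. Instantiate $G$ over $[n]$ and its own constants. This gives a ground conjunctive program with $O(n^k)$ rules. By Lemma 1, no other instance has a valid body on an $n$-test, so the answers on $n$-tests are unchanged. Theorem 2 bounds the number of words in question by $O(n^{1250k})$. $\Box$

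Theorem 2 also has a purely Boolean consequence. Expanding a monotone circuit by distributivity, without using absorption, produces a set of monomials. We identify each monomial with its set of variables. Circuits here have fan-in two and no constants.

**Corollary 1.** *For $n\in\mathcal N$, let $f_n$ be the Boolean function given by the formula of size $O(n)$*
$$\bigwedge_{i\le n}\ \bigvee_{a\in\{0,1\}}\bigl(P_a(i)\wedge M_a(i)\bigr)\ \ \vee\ \ \bigvee_v\ \bigvee_{u\notin K}\ \bigwedge_{j\in\tau_v}P_{u_j}(j),$$
*where $u$ is indexed by the edges at $v$. Suppose that a monotone circuit computes $f_n$ and that every monomial it produces is a union of prime implicants of $f_n$. Then it has at least $2^{n/2500-1}$ gates.*

*Proof.* Write the circuit as a plain ground program $G$ with goal $Q$, using one rule for each AND gate and two for each OR gate. Its monomials are the premise sets of the proof trees of $Q$. Both $G$ and $R_n$ make $Q$ valid exactly when the valid facts satisfy $f_n$, and $G$ never answers $\mathtt f$.

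If $G(E)=\mathtt b$, then Lemma 2 gives a monomial contained in $E$ with a member $\mu\notin E^\circ$. By assumption, $\mu$ belongs to a prime implicant $W\subseteq E$. This $W$ is a minimal support of $Q$ for $R_n$, so $R_n(E)=\mathtt b$ by Lemma 3 and monotonicity.

Hence $G(E)\preceq_kR_n(E)$ for all $E$, and $G(W_w)=\mathtt t$ for all $w\in C_n$. By Theorem 2, $G$ has at least $2^{n/2500}$ rules. $\Box$

## 5 Deciding Whether a Rewriting Exists

After Theorem 4, one might look for a stronger condition than prudence that characterizes conjunctive rewritability. Varying the set $A$ shows that no condition of the same logical form does.

**Proposition 3.** *$R_A$ has a conjunctive equivalent if and only if $A$ is finite.*

*Proof.* By Theorem 4, it remains to treat a finite $A$. Obtain $G$ from $R_A$ by replacing $\rho_{10}$ with the finitely many rules
$$Q\leftarrow Bad\qquad\text{and}\qquad Q\leftarrow\bigwedge W_w\quad(n\in A,\ w\in C_n),$$
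where the integers in $W_w$ are replaced by distinct variables. One of the new rules applies exactly when $E$ contains a certificate, that is, when $Yes$ is valid. We check the three cases of (1).

- If $Yes$ is not valid, then no rule for $Q$ or $\neg Q$ applies, and $G(E)=\mathtt n$.
- If $Alarm$ is valid, then a new rule derives $Q$ and $\rho_9$ derives $\neg Q$. So $G(E)=\mathtt b$.
- If $Yes$ is valid and $Alarm$ is not, then $Q$ is derived and $\rho_9$ does not apply. By Lemma 5, every certificate contained in $E$ lies in $E^\circ$. So no instance of $\bigwedge W_w$ is inconsistent, and neither is $Bad$, by item 3 of Lemma 2. Hence $G(E)=\mathtt t$. $\Box$

**Theorem 5.** *The set of programs that have a conjunctive equivalent is $\Sigma^0_2$-complete. Hardness holds already for prudent programs that are conjunctive except for one occurrence of $\vee$.*

*Proof.* The property states that there is a conjunctive $G$ such that $G(E)=R(E)$ for all $E$. The equality is decidable by Lemma 1, so the property is in $\Sigma^0_2$.

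It is $\Sigma^0_2$-complete to decide whether a Turing machine enumerates a finite set [12]. Let $n_1<n_2<\cdots$ be the elements of $\mathcal N$. Given a machine $e$, put
$$A_e=\{n_j\mid e\text{ outputs a new element at step }j\}.$$
Since $j\le n_j$, membership of $n$ in $A_e$ is decidable in time polynomial in $n$, by a machine and a time bound computable from $e$. Hence $R_{A_e}$ is computable from $e$. It has the stated form and is prudent by Proposition 2. By Proposition 3, it has a conjunctive equivalent exactly when $e$ enumerates a finite set. $\Box$

**Corollary 2.** *No condition of the form "a given decidable property holds of $R$ and every finite tuple of extensions" characterizes the programs $R$ that have a conjunctive equivalent. Nor is the size of a smallest conjunctive equivalent, when one exists, bounded by a computable function of the size of $R$.*

*Proof.* Such a condition is in $\Pi^0_1$, and no $\Sigma^0_2$-complete set is. A computable size bound would leave finitely many candidate programs up to renaming. Rewritability would then be a finite disjunction of $\Pi^0_1$ statements, computable from $R$, and so it would again be in $\Pi^0_1$. $\Box$

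## 6 Related Work

**Four-Valued Rule Languages.** The closest work is [1], which supplies the semantics, and [2], which studies its conjunctive fragment. Example 2 of [1] shows that the usual splitting of a disjunction fails. We know of no earlier characterization, size lower bound or undecidability result for arbitrary conjunctive rewritings in this setting. Laurent and Spyratos develop their framework further in [5]; our statements refer to the definitions of [1].

Fitting's bilattice programs [4] also pass false bodies to rule heads, and 4QL [13] uses a different truth ordering. Our theorems are not claimed for those semantics. The translation $\widehat R$ rests on the familiar device of treating negative literals as new atoms [14], and Proposition 1 is an elementary use of it.

**Preservation Theorems.** Theorems 1 and 4 concern whether a semantic property is captured by a syntactic fragment. Feder and Vardi [15] give a positive result of this kind for homomorphism-closed queries in Datalog with negated inputs and inequalities. Afrati, Cosmadakis and Yannakakis [16] show that some monotone polynomial-time queries escape Datalog with inequalities. Proving inexpressibility by grounding a program and applying a monotone circuit lower bound goes back at least to their work, and we follow that pattern. Ordinary monotone circuit bounds cannot serve here, because the facts $Yes$ and $Alarm$ of $R_n$ have monotone circuits of linear size.

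**Circuits and Provenance.** Exchanging subtrees of derivations is the classical method for monotone arithmetic circuits; see Jerrum and Snir [17]. Codes are a standard source of hard instances for such arguments, and the sets in Lemma 4 are a form of the stopping sets of coding theory.

Jukna [18, 19] studies the separate effects of idempotence and absorption in monotone circuits. In particular, [18] gives an exponential gap between unrestricted monotone Boolean circuits and counting circuits, which may use idempotence but not absorption. The *tight* circuits of [19] may produce only prime implicants. Corollary 1 covers a larger class, in which any union of prime implicants may be produced. A hybrid proof tree is then not forbidden merely because it has redundant premises, and Steps 2 and 3 of Theorem 2 are designed for this situation.

Minimal supports also underlie database causality [20]. Thapa and Staab [21] show that recursive Datalog programs can have exponentially many of them. Their number alone gives no lower bound on rewritings, since auxiliary predicates can often represent them compactly.

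## 7 Conclusion

Every four-valued program can be reduced to conjunctive rules and one disjunction. For ground or nonrecursive programs, that disjunction can be removed exactly when the program is prudent, and ground rewritings are exponentially large in the worst case. With variables and recursion, removal may be impossible even for a prudent program, and deciding whether it is possible is $\Sigma^0_2$-complete. The general bodies of [1] therefore add expressive power even for queries that never draw a true or false conclusion from inconsistent data.

We have not optimized the constants, and the fixed program $R_{\mathcal N}$ is very large. It remains open to find a small natural example, to determine the best base of the exponential in Theorem 3, and to find the exact cost of rewriting nonrecursive programs with variables.

## References

1. D. Laurent, N. Spyratos. Four-valued semantics for deductive databases. arXiv:2108.02587, 2021.
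2. D. Laurent. 4-valued semantics under the OWA: a deductive database approach. In *Information Search, Integration, and Personalization (ISIP 2019)*, Springer, 2020.
3. N. D. Belnap. A useful four-valued logic. In *Modern Uses of Multiple-Valued Logic*, Reidel, 1977.
4. M. Fitting. Bilattices and the semantics of logic programming. *J. Logic Programming* 11, 1991.
5. D. Laurent, N. Spyratos. Deductive databases in four-valued logic: rule semantics and models. *J. Logic and Computation* 33(3), 2023.
6. R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Information Theory* 27, 1981.
7. M. Sipser, D. A. Spielman. Expander codes. *IEEE Trans. Information Theory* 42, 1996.
8. A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.
9. N. Alon, F. R. K. Chung. Explicit construction of linear sized tolerant networks. *Discrete Mathematics* 72, 1988.
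10. C. H. Papadimitriou. A note on the expressive power of Prolog. *Bulletin of the EATCS* 26, 1985.
11. E. Dantsin, T. Eiter, G. Gottlob, A. Voronkov. Complexity and expressive power of logic programming. *ACM Computing Surveys* 33, 2001.
12. R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
13. J. Małuszyński, A. Szałas. Logical foundations and complexity of 4QL, a query language with unrestricted negation. arXiv:1011.5105, 2010.
14. M. Gelfond, V. Lifschitz. Classical negation in logic programs and disjunctive databases. *New Generation Computing* 9, 1991.
15. T. Feder, M. Y. Vardi. Homomorphism closed vs. existential positive. In *LICS*, 2003.
16. F. Afrati, S. Cosmadakis, M. Yannakakis. On Datalog vs. polynomial time. *J. Computer and System Sciences* 51, 1995.
17. M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.
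18. S. Jukna. Lower bounds for monotone counting circuits. arXiv:1502.01865, 2015.
19. S. Jukna. Notes on Boolean read-k and multilinear circuits. arXiv:2207.08701, 2022.
20. A. Meliou, W. Gatterbauer, K. F. Moore, D. Suciu. The complexity of causality and responsibility for query answers and non-answers. arXiv:1009.2021, 2010.
21. R. B. Thapa, S. Staab. Causality and minimal supports in recursive Datalog. arXiv:2607.16443, 2026.
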